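# A DIRECT PROOF OF THE CHEN–HALL THEOREMS ON SMOOTHED EMPIRICAL LIKELIHOOD FOR QUANTILES

Claude

*Autonomous unpublished manuscript*

Chen and Hall (1993) found conditions on the bandwidth $h$ under which a smoothed empirical likelihood interval for a quantile has coverage error of order $n^{-1}$, and of order $n^{-2}$ after Bartlett correction. We give a simpler proof under their assumptions: a bounded, compactly supported kernel of order $r$, a density that is positive and sufficiently smooth at the quantile, $nh^{2r}\to0$ and $nh/\log n\to\infty$. The proof uses no signed root statistic and no multivariate Edgeworth theorem, and the Bartlett factor comes from a binomial series. A separate argument covers the factor estimated at a sample quantile.

*AMS subject classifications.* Primary 62G15; secondary 62E20, 62G30.

*Key words and phrases.* Bartlett correction, coverage error, duality, Edgeworth expansion, empirical likelihood, quantile, smoothing.

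## 1. Introduction

The empirical likelihood intervals of Owen (1988) admit Bartlett correction when the parameter is a smooth function of means [DiCiccio, Hall and Romano (1991)]. For a quantile, the likelihood ratio is a function of a binomial count, and discreteness generally limits its accuracy to order $n^{-1/2}$. Chen and Hall (1993) showed that suitable kernel smoothing restores the usual rates, $n^{-1}$ before correction and $n^{-2}$ after it.

Their argument, which is given in outline, has several stages. A series for the Lagrange multiplier is substituted into the likelihood ratio, a signed square root is extracted, and its cumulants are computed from the formulae of James and Mayne (1962). The resulting expansion is justified by a multivariate Edgeworth expansion and the method of Bhattacharya and Ghosh (1978). This last stage is delicate, because Cramér's condition does not hold uniformly and the covariance matrix involved has a limit of rank one.

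The purpose of this paper is to prove their three theorems without these stages. We work at one critical value at a time. By duality, the test rejects when a sample mean exceeds the minimum of an elementary function of one variable. On each side, the resulting statistic is a sum of independent logarithms plus a term of order $n^{-1}$. The binomial series then gives the coefficients, and a change of sign removes the odd-order terms. The one-dimensional smoothing inequality justifies the expansion, and no covariance matrix is inverted.

Section 2 fixes notation, and Sections 3 and 4 state the theorems. Section 5 proves them for nonrandom critical values. The Appendix treats the estimated Bartlett factor, for which Chen and Hall state the result but omit the analysis.

Among related work, Whang (2006) extended these theorems to quantile regression, and Mykland (1995) studied the dual criterion as a likelihood in its own right. Closest to our first step is the work of He and Lam (2021), who expand interval endpoints as optimal values. They then invert that expansion and obtain coverage to within $O(n^{-3/2})$, under regularity conditions for Edgeworth expansion.

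Several devices are borrowed. Linearizing a random threshold by minimizing over a scalar is familiar from self-normalized sums [Shao (1997)]. The first half of Lemma 5.2 follows the treatment of $U$-statistics by Callaert, Janssen and Veraverbeke (1980). Its second half splits off a smooth component and integrates by parts, as in Bally and Caramellino (2016). The role of parity in Bartlett correction was explained by Barndorff-Nielsen and Hall (1988). Conditioning on an order statistic and exponential tilting, both used in the Appendix, are classical.

## 2. The likelihood ratio and its dual form

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $\theta$ be the $q$th quantile, $0<q<1$. Let $K$ be a kernel of order $r\ge2$. Thus $\int K=1$, $\int u^jK(u)\,du=0$ for $1\le j<r$, and $\int u^rK(u)\,du=\kappa\neq0$. Put $G(s)=\int_{-\infty}^sK$ and $w_i(t)=G\{(t-X_i)/h\}-q$, and define

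$$l(t)=-2\log\sup\Big\{\prod np_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_iw_i(t)=0\Big\},$$

with $l(t)=\infty$ if the constraints cannot be met. The confidence set is $I(c)=\{t:l(t)\le c\}$.

Write $w_i=w_i(\theta)$ and $l=l(\theta)$. We use the well-known dual form

$$l=2\sup_\lambda\sum\log(1+\lambda w_i),\tag{2.1}$$

where $\lambda$ is restricted by $1+\lambda w_i>0$ for all $i$. To verify it, note that $\prod np_i(1+\lambda w_i)\le1$ by the inequality of arithmetic and geometric means. If the $w_i$ take both signs, equality holds at the maximizing $\lambda$, with $np_i=(1+\lambda w_i)^{-1}$. Otherwise both sides of (2.1) are infinite, unless every $w_i$ vanishes, when both are zero.

Finally, put

$$\mu_j=E(w_i^j),\qquad \nu=n^{1/2}\mu_1\mu_2^{-1/2},\qquad \beta=\tfrac12\mu_4\mu_2^{-2}-\tfrac13\mu_3^2\mu_2^{-3},$$

and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

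## 3. Limit law and coverage error

Write $f=F'$. We assume throughout that

(3.1) *$K$ is a bounded, compactly supported kernel of order $r$; $f$ and $f^{(r-1)}$ exist near $\theta$ and are continuous at $\theta$; $f(\theta)>0$; and $h\to0$.*

Taylor's theorem gives

$$\mu_1=\int\{F(\theta-hu)-F(\theta)\}K(u)\,du=(-h)^r\kappa f^{(r-1)}(\theta)/r!+o(h^r).\tag{3.2}$$

Also $w_i=1(X_i\le\theta)-q$ with probability $1-O(h)$, so that $\mu_2=q(1-q)+O(h)$ and

$$\beta=\beta_0+O(h),\qquad \beta_0=\frac{1-q+q^2}{6q(1-q)}>0.\tag{3.3}$$

The theorems are numbered as in Chen and Hall (1993).

**THEOREM 3.1.** *Under (3.1), $l$ converges in law to $\chi^2_1$ if and only if $\nu\to0$. Hence $nh^{2r}\to0$ is sufficient, and it is necessary when $f^{(r-1)}(\theta)\ne0$.*

For rates of convergence we add their bandwidth condition,

$$nh^{2r}\to0,\qquad nh/\log n\to\infty.\tag{3.4}$$

Fix $c>0$ and put $\alpha=P(\chi_1^2\le c)$.

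**THEOREM 3.2.** *Under (3.1) and (3.4), uniformly for $x$ in compact subsets of $(0,\infty)$,*

$$P(l\le x^2)=2\Phi(x)-1-(\nu^2+\beta/n)\,x\phi(x)+O(\nu^4+n^{-2}).\tag{3.5}$$

*Hence $P\{\theta\in I(c)\}=\alpha+O(n^{-1})$ if $nh^r$ is bounded, and the converse holds when $f^{(r-1)}(\theta)\ne0$. No bandwidth satisfying (3.4) makes the error $o(n^{-1})$.*

The two error terms in (3.5) have the same sign. This is why smoothing bias cannot be tuned to cancel the term in $\beta$.

## 4. Corrected intervals

Let $\hat\theta$ be the sample quantile $X_{(k)}$, where $k=\lceil nq\rceil$; any nonrandom $k=nq+O(1)$ will do. Let $\hat\beta$ be obtained from $\beta$ on replacing $\mu_j$ by $\hat\mu_j=n^{-1}\sum w_i(\hat\theta)^j$. Write

$$\alpha(\gamma)=P[\theta\in I\{c(1+\gamma/n)\}].$$

**THEOREM 4.1.** *Assume (3.1) and (3.4). For $\gamma=\beta$ and for $\gamma=\hat\beta$,*

$$\alpha(\gamma)=\alpha-\nu^2c^{1/2}\phi(c^{1/2})+O(\nu^4+n^{-2}).\tag{4.1}$$

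*Hence in either case $\alpha(\gamma)=\alpha+O(n^{-2})$ if $n^3h^{2r}$ is bounded, and the converse holds when $f^{(r-1)}(\theta)\neq0$. If $n^3h^{2r}$ is bounded, then also $\alpha(\beta_0)=\alpha+O(h/n)$.*

## 5. Proofs

Put $\varepsilon=n^{-1/2}$ and

$$Y_i=\mu_2^{-1/2}w_i,\qquad m_j=E(Y_i^j),\qquad A_j=n^{-1}\sum_iY_i^j=m_j+\varepsilon Z_j.$$

The $Y_i$ are uniformly bounded, $m_1=\varepsilon\nu$ and $m_2=1$. Let $A$, $m$ and $Z$ be the vectors with coordinates $j=1,\dots,5$. Each moment of $Z$ is bounded in $n$.

Throughout, $n$ is large and $x$ lies in a compact subset of $(0,\infty)$. The letters $C$ and $\delta$ denote positive constants which may change from line to line, and the constants in $O(\cdot)$ are nonrandom. We write $\zeta=\sqrt{-1}\,u$ for real $u$. A statement holds *typically* if the probability that it fails decreases faster than every power of $n$. For example, $|Z|\le\log n$ typically, by Hoeffding's inequality.

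The function $\sum\log(1+\lambda Y_i)$ is concave in $\lambda$ and vanishes at zero. By (2.1), $\{l>x^2\}$ is therefore the disjoint union of the two events

$$R_\pm(x)=\Big\{\sum\log(1+\lambda Y_i)>\tfrac12x^2\ \text{ for some }\lambda\text{ with }\pm\lambda>0\Big\}.$$

Define

$$\psi(s)=\frac1{2s}+\sum_{j=2}^5\frac{(-\eta)^{j-2}s^{j-1}A_j}{j},\qquad H(\eta,A)=\min_{1/4\le s\le4}\psi(s).$$

Suppose $|A_2-1|\le0.1$. At $\eta=0$ we have $\psi''(s)=s^{-3}$, and the minimum is attained at the interior point $A_2^{-1/2}$. Thus $H(0,A)=A_2^{1/2}$, and $H$ is infinitely differentiable for small $\eta$ by the implicit function theorem.

**LEMMA 5.1.** *When $|A_2-1|\le0.1$,*

$$R_\pm(x)=\{\pm n^{1/2}A_1>xH(\pm\varepsilon x,A)+O(n^{-2})\}.$$

PROOF. Put $\eta=\pm\varepsilon x$ and $\lambda=\eta s$, and divide the inequality defining $R_\pm(x)$ by $x^2s$. The event becomes

$$\frac{A_1}{\eta}>\inf_{s>0}\Big\{\frac1{2s}+V(s)\Big\},\qquad V(s)=\frac1{x^2s}\sum\{\eta sY_i-\log(1+\eta sY_i)\}.$$

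By convexity, $V$ is nonnegative and nondecreasing on its domain. For $s\le4$ we have $(2s)^{-1}+V(s)=\psi(s)+O(\eta^4)$. The function being minimized is therefore at most $1.05+O(\eta)$ at $s=1$, at least $2$ for $s\le\frac14$, and at least $V(4)\ge1.8+O(\eta)$ for $s\ge4$. So the infimum is $H(\eta,A)+O(\eta^4)$. □

**PROOF OF THEOREM 3.1.** We have $n^{1/2}A_1=\nu+Z_1$, where $Z_1$ is asymptotically standard normal, and $H(\pm\varepsilon x,A)\to1$ in probability. By Lemma 5.1,

$$P(l\le x^2)=\Phi(x-\nu)+\Phi(x+\nu)-1+o(1).$$

The main term is strictly decreasing in $|\nu|$. Now use (3.2). □

For Theorem 3.2 we need the following smoothing inequality [Petrov (1975), Chapter V, Theorem 1]. Let $U$ be a random variable, and let $\Psi$ have bounded variation, with $\Psi(-\infty)=0$, $\Psi(\infty)=1$ and Fourier–Stieltjes transform $\hat\Psi$. Then for every $M>0$, with an absolute constant $C$,

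$$\sup_y|P(U\le y)-\Psi(y)|\le C\int_0^M|Ee^{\zeta U}-\hat\Psi(u)|\,\frac{du}u+C\sup_{|y-y'|\le1/M}|\Psi(y)-\Psi(y')|.\tag{5.1}$$

The kernel supplies an absolutely continuous component. Suppose $K$ vanishes outside $[-C_0,C_0]$. For a Borel set $B\subset(0,1)$, the set $G^{-1}(B)$ lies in $[-C_0,C_0]$ and is mapped onto $B$ by the Lipschitz function $G$. Its Lebesgue measure is thus at least $|B|/\sup|K|$, and so

$$P(w_i+q\in B)\ge\delta h|B|.\tag{5.2}$$

In this section the next lemma is needed only for identically distributed $Y_i$, with $\tau=1$ and $\xi_i=0$. The general form is used in the Appendix.

**LEMMA 5.2.** *Let $(Y_i,\xi_i)$, $1\le i\le n$, be any independent, uniformly bounded pairs, and let $nh/\log n\to\infty$. Suppose that for at least $\delta n$ indices $i$ we have $\operatorname{var}Y_i\ge\delta\tau^2$, where $\tau=\tau_n>0$, and $P(Y_i\in B)\ge\delta h|B|$ for all Borel subsets $B$ of some interval of length $\delta$. Let $T=n^{1/2}A_1+p(A)$, where $p$ is a polynomial of degree at most $4$ with bounded coefficients. Then, with $M$ a sufficiently small constant multiple of $n^2$,*

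$$E\exp\Big\{\zeta\Big(T+n^{-2}\sum\xi_i\Big)\Big\}=O(n^{-3})\qquad\text{uniformly for }\tau^{-1}\log n\le|u|\le M.$$

PROOF. Call the indices in the hypothesis good.

*Case 1: $|u|\le n^{3/4}$.* Linearize $p$ at $EA$ to obtain

$$T=S+\Delta,\qquad S=\text{const}+\varepsilon\sum W(Y_i),\qquad|\Delta|\le C|A-EA|^2.\tag{5.3}$$

Here $W$ is a polynomial with $W'=1+O(\varepsilon)$, so $W(Y_i)$ inherits both hypotheses on $Y_i$. If $Y_i'$ is an independent copy of $Y_i$, then

$$1-|Ee^{\zeta\varepsilon W(Y_i)}|^2=E\big[1-\cos\big(u\varepsilon\{W(Y_i)-W(Y_i')\}\big)\big].$$

Use the variance when $|u|\varepsilon$ is below a small constant, and the absolutely continuous component otherwise. For good $i$ this gives, respectively,

$$|Ee^{\zeta\varepsilon W(Y_i)}|\le1-\delta u^2\tau^2/n\qquad\text{or}\qquad|Ee^{\zeta\varepsilon W(Y_i)}|\le1-\delta h.\tag{5.4}$$

Adding $\zeta n^{-2}\xi_i$ to the exponent changes these expectations by $O(n^{-5/4})$.

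Replace $e^{\zeta\Delta}$ by its Taylor polynomial of degree 11. The error is at most $u^{12}E\Delta^{12}=O(n^{-3})$. The polynomial is a sum of at most $n^C$ terms, each bounded by $n^C$ and involving at most 44 of the $Y_i$. In each term the other variables factor out by independence. The total is thus at most $n^C\exp\{-\delta\min(\log^2n,nh)\}=O(n^{-3})$.

*Case 2: $n^{3/4}\le|u|\le M$.* Let $L_i$ be the law of $Y_i$, and put $\varphi_i(y)=E\{\exp(\zeta n^{-2}\xi_i)\mid Y_i=y\}$. Then $|\varphi_i|\le1$, and $|\varphi_i-1|\le\frac12$ by the choice of $M$. We must bound the integral of $e^{\zeta T}$ against the product of the measures $\varphi_iL_i$.

For good $i$, choose a measure $\pi_i\le L_i$ whose density is $h$ times a translate of a fixed, nonnegative, compactly supported $C^\infty$ function, and let $\delta h$ be its mass. The measure

$$\varphi_iL_i-\pi_i=\varphi_i(L_i-\pi_i)+(\varphi_i-1)\pi_i$$

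has total variation at most $1-\frac12\delta h$.

As a function of $Y_i$ alone, $n^{1/2}T$ has derivative $1+O(\varepsilon)$ and bounded higher derivatives. Sixteen integrations by parts give $\int e^{\zeta T}d\pi_i=O(|u\varepsilon|^{-16})=O(n^{-4})$, whatever the values of the other variables. We may therefore replace $\varphi_iL_i$ by $\varphi_iL_i-\pi_i$, one good index at a time, at a total cost of $O(n^{-3})$. What remains is at most $(1-\frac12\delta h)^{\delta n}=O(n^{-3})$. □

**PROOF OF THEOREM 3.2.** Let $H^*(\eta,A-m)$ be the Taylor polynomial of degree 4 of $H$ at $(0,m)$, and put

$$T=Z_1-x\{H^*(\varepsilon x,\varepsilon Z)-1\}.$$

Let $T_-$ be the same expression with the signs of $\varepsilon$ and $Z$ reversed. By Lemma 5.1, when $|Z|\le\log n$,

$$R_+(x)=\{T>x-\nu+O(n^{-2})\},\qquad R_-(x)=\{T_->x+\nu+O(n^{-2})\}.\tag{5.5}$$

*Step 1: existence of an expansion.* For $|u|\le\log n$ we claim that

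$$Ee^{\zeta T}=e^{(1-m_1^2)\zeta^2/2}\sum_{j=0}^4\varepsilon^j\Gamma_j(\zeta)+O(|u|\varepsilon^5\log^Cn).\tag{5.6}$$

Here $\Gamma_0=1$, and the other $\Gamma_j$ are universal polynomials in $\zeta$, $x$ and the moments of $Y_i$ which vanish at $\zeta=0$.

Indeed, $T-Z_1$ is a polynomial in $\varepsilon$ and $Z$ that is divisible by $\varepsilon$. Expanding $e^{\zeta(T-Z_1)}$ to fourth order leaves an error of the stated size. It remains to find the means of $e^{\zeta Z_1}$ times monomials in $Z$. These are derivatives, at $\mathbf v=(\zeta,0,\dots,0)$, of

$$Ee^{\mathbf v\cdot Z}=\exp\Big\{\sum_{j\ge2}\varepsilon^{j-2}k_j(\mathbf v)/j!\Big\},\tag{5.7}$$

where $k_j(\mathbf v)$, a form of degree $j$, is the $j$th cumulant of $\mathbf v\cdot(Y_1,\dots,Y_1^5)$. As $Y_1$ is bounded, the series converges geometrically for complex $\mathbf v$ with $|\varepsilon\mathbf v|\le\delta$, and may be differentiated termwise. Keep the factor $e^{k_2/2}$ and expand the rest in powers of $\varepsilon$. This gives (5.6).

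Put $Q_j(y)=\Gamma_j(-\partial_y)\,\Phi\{y(1-m_1^2)^{-1/2}\}$ and $\Psi(\varepsilon,y)=\sum_{j=0}^4\varepsilon^jQ_j(y)$. The transform of $\Psi(\varepsilon,\cdot)$ is the main term of (5.6), which is $O(n^{-3})$ for $|u|\ge\log n$. So (5.1), (5.2), (5.6) and Lemma 5.2 yield

$$\sup_y|P(T\le y)-\Psi(\varepsilon,y)|=O(n^{-2}).\tag{5.8}$$

*Step 2: parity.* The generating function of $-Z$ is (5.7) with $-\varepsilon$ in place of $\varepsilon$. Hence (5.8) holds for $T_-$ with $\Psi(-\varepsilon,y)$, and (5.5) gives

$$P(l\le x^2)=\Psi(\varepsilon,x-\nu)+\Psi(-\varepsilon,x+\nu)-1+O(n^{-2}).\tag{5.9}$$

With the functions $Q_j$ held fixed, the main term is even in $(\varepsilon,\nu)$. By Taylor's theorem it equals

$$2Q_0(x)-1+\nu^2Q_0''(x)-2\varepsilon\nu Q_1'(x)+2\varepsilon^2Q_2(x)+O(\varepsilon^4+\nu^4).$$

Replacing $m_1=\varepsilon\nu$ by zero inside the $Q_j$ changes this by $O\{m_1^2+|m_1|(\varepsilon^2+\nu^2)\}$, which is absorbed in the remainder. Then $Q_0=\Phi$ and $Q_0''(x)=-x\phi(x)$. Thus (3.5) will follow if we show that, for variables with $m_1=0$,

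$$Q_1'(x)=0,\qquad Q_2(x)=-\tfrac12\beta x\phi(x).\tag{5.10}$$

*Step 3: the two coefficients.* Take $\eta=\varepsilon x$ and expand in $\varepsilon$ with $Z$ fixed. Since $\psi'(1)=\frac12\varepsilon(Z_2-\frac43xm_3)+O(\varepsilon^2)$ and $\psi''(1)=1+O(\varepsilon)$, we have $H=\psi(1)-\frac12\psi'(1)^2+O(\varepsilon^3)$. Also $\psi(1)=\frac12+V(1)+O(\varepsilon^4)$. Apart from terms of order $\varepsilon^3$, therefore,

$$T=\frac x2+\frac1x\sum\log(1+\varepsilon xY_i)+\frac{\varepsilon^2x}8\Big(Z_2-\frac43xm_3\Big)^2.$$

Write $d=\zeta-x$. The binomial series gives

$$E(1+\varepsilon xY_i)^{\zeta/x}=1+\frac{\varepsilon^2\zeta d}2+\frac{\varepsilon^3m_3\zeta d(d-x)}6+\frac{\varepsilon^4m_4\zeta d(d-x)(d-2x)}{24}+\cdots.$$

By (5.7), the leading term of $E\{(Z_2-\frac43xm_3)^2e^{\zeta Z_1}\}$ is $e^{\zeta^2/2}\{m_4-1+m_3^2(d-\frac13x)^2\}$. Raising the binomial series to the power $n$ and including this contribution, we obtain

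$$\frac{\Gamma_1}\zeta=\frac{m_3d(d-x)}6,$$

$$\frac{\Gamma_2}\zeta=\frac{m_4d(d-x)(d-2x)}{24}-\frac{(d+x)d^2}8+\frac{m_3^2(d+x)d^2(d-x)^2}{72}+\frac{x\{m_4-1+m_3^2(d-\frac13x)^2\}}8.$$

Recall that $(-\partial_y)^j\phi(y)=\phi(y)E(y+\sqrt{-1}N)^j$, where $N$ is standard normal. So $-Q_j(y)/\phi(y)$ is the mean of $\Gamma_j/\zeta$ at $\zeta=y+\sqrt{-1}N$. In particular,

$$Q_1(y)=\tfrac16m_3\phi(y)\{1-(y-x)(y-2x)\},$$

whose derivative vanishes at $y=x$. At that point $d=\sqrt{-1}N$, so odd powers of $d$ have mean zero, $Ed^2=-1$ and $Ed^4=3$. Therefore

$$-\frac{Q_2(x)}{\phi(x)}=\frac{xm_4}8+\frac x8-\frac{m_3^2(3x+x^3)}{72}+\frac{x\{m_4-1+m_3^2(\frac19x^2-1)\}}8=x\Big(\frac{m_4}4-\frac{m_3^2}6\Big).$$

The right-hand side is $\frac12\beta x$. This proves (5.10), and hence (3.5).

Since $\nu\to0$ and $\beta\to\beta_0>0$, the coverage error at $x=c^{1/2}$ is $-(\nu^2+\beta_0/n)x\phi(x)\{1+o(1)\}$. The remaining assertions follow from (3.2). □

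**PROOF OF THEOREM 4.1.** For bounded nonrandom $\gamma$, take $x^2=c(1+\gamma/n)$ in (3.5). This gives

$$\alpha(\gamma)=\alpha-\{\nu^2+(\beta-\gamma)/n\}c^{1/2}\phi(c^{1/2})+O(\nu^4+n^{-2}).$$

The assertions about $\beta$ and $\beta_0$ follow from (3.2) and (3.3). The Appendix proves that

$$\alpha(\hat\beta)=\alpha(\beta)+O(\nu^4+n^{-2}),\tag{5.11}$$

which gives the assertions about $\hat\beta$. □

## APPENDIX

**The estimated factor.** We prove (5.11) by splitting the effect of $\hat\beta-\beta$ into a sample mean, whose contributions to the two tails cancel, and a remainder. Put

$$x^2=c(1+\beta/n),\qquad\hat x^2=c(1+\hat\beta/n),\qquad\sigma^2=q(1-q),\qquad\tau^2=h+\varepsilon.$$

By (3.4), each of $h$, $\tau$ and $\varepsilon/\tau$ is bounded by a negative power of $n$. By (3.1), $f$ is Lipschitz near $\theta$. For a function $\xi$, write $F\xi=\int\xi\,dF$, $F_n\xi=n^{-1}\sum\xi(X_i)$ and $\|\xi\|=F|\xi|$.

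*Step 1: conditioning.* Put $v=v(t)=n^{1/2}\{q-F(t)\}/\sigma$. Typically $|v(\hat\theta)|\le\log n$. On this range $v(\hat\theta)$ has a rescaled beta density, which is bounded uniformly in $n$. We consider only $t$ with $|v|\le\log n$.

Let $P_t$ denote the law given $\hat\theta=t$. Under $P_t$ the sample may be taken to consist of $t$ and two groups of independent observations: $k-1$ from $F$ conditioned on $X<t$, and $n-k$ from $F$ conditioned on $X>t$. For uniformly bounded $\xi$, which may depend on $t$, it follows that

$$E_tF_n\xi-F\xi=O(\varepsilon|v|\,\|\xi\|+n^{-1}).\tag{A.1}$$

Bernstein's inequality then shows that, typically under $P_t$ and uniformly in $t$,

$$|(F_n-F)\xi|\le\varepsilon(\|\xi\|+n^{-1})^{1/2}\log^2n.\tag{A.2}$$

Now $Y_i=\sigma^{-1}\{1(X_i\le t)-q\}+\xi(X_i)$ with $\|\xi\|=O(h+\varepsilon|v|)$, and the indicators sum to $k$. Hence

$$E_tZ_1=v+o(\tau),\qquad\operatorname{var}_tZ_1\le C(h+\varepsilon|v|),\qquad|Z_1-v|\le\tau\log^3n\ \text{ typically}.\tag{A.3}$$

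*Step 2: linearization.* Let $g_j(s)=\{G(s/h)-q\}^j-\{1(s\ge0)-q\}^j$. This function vanishes for $|s|>C_0h$, and its total variation is bounded in $n$. For any function $g$, write $g_t=g(t-\cdot)$. By (A.2), typically

$$\hat\mu_j-\mu_j=F_ng_{j,\hat\theta}-Fg_{j,\theta}+O(n^{-1})=O(\varepsilon h^{1/2}\log^2n).$$

The square of the last bound is $o(n^{-1})$. By Taylor's theorem, typically

$$\hat x-x=n^{-1}(F_ng_{\hat\theta}-Fg_\theta)+O(n^{-2})=O(\varepsilon^3h^{1/2}\log^2n),\tag{A.4}$$

where

$$g(s)=\frac x2\sum_{j=2}^4\frac{\partial\beta}{\partial\mu_j}\,g_j(s)-b\{1(s\ge0)-q\}.$$

Any bounded $b$ is allowed here, because $k/n=q+O(n^{-1})$. The function $t\mapsto Fg_t$ has the Lipschitz derivative $\int f(t-s)\,dg(s)$, and we choose $b$ so that this vanishes at $\theta$. Then, for $t$ and $t'$ near $\theta$,

$$|Fg_t-Fg_\theta|\le C(t-\theta)^2,\qquad\|g_t-g_{t'}\|\le C|t-t'|.\tag{A.5}$$

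Define $t_0$ by $v(t_0)=x-\nu$, and put

$$T'=T-n^{-1}(F_n-F)g_{t_0},\qquad\rho=F_n(g_{\hat\theta}-g_{t_0}).$$

Typically the derivative of $xH(\varepsilon x,A)$ in $x$ is $1+O(\varepsilon\log n)$. Lemma 5.1 holds sample by sample, so it applies at $\hat x$. With (A.4) and (A.5) it shows that, typically,

$$R_+(\hat x)=\{T'-\rho/n>x-\nu+O(n^{-2})\}.\tag{A.6}$$

*Step 3: the sample mean.* We have $T'=T-\varepsilon^3Z_6$, where $Z_6=n^{1/2}(F_n-F)g_{t_0}$, and Lemma 5.2 applies to $T'$. Adjoin $Z_6$ to $Z$ in the proof of (5.6). The only effects are to add $-\omega\zeta^2$ to $\Gamma_3$, where $\omega=\operatorname{cov}\{Y_1,g_{t_0}(X_1)\}$, and to alter the bounded coefficients of $\Gamma_4$. Thus, uniformly in $y$,

$$P(T'\le y)=\Psi(\varepsilon,y)-\varepsilon^3\omega Q_0''(y)+O(n^{-2}).$$

The event $R_-(\hat x)$ is treated in the same way, with the signs of $Y_i$, $\nu$ and $v$ reversed. By (A.5), its covariance is $-\omega+O(\varepsilon)$. The two new terms in (5.9) therefore sum to $O(\varepsilon^4+\varepsilon^3|\nu|)=O(n^{-2}+\nu^4)$.

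It remains to show that $\rho$ may be dropped from (A.6). That is, for nonrandom $y=x-\nu+O(n^{-2})$, we must prove

$$ED=O(n^{-2}),\qquad D=1(T'-\rho/n\le y)-1(T'\le y).\tag{A.7}$$

*Step 4: localization and tilting.* If $D\ne0$ and $|Z|\le\log n$, then $|Z_1-y|\le C\varepsilon\log n$. Put $z=\{v(t)-v(t_0)\}/\tau$. By (A.3), we need only consider $t$ with $|z|\le2\log^3n$. We shall show that for such $t$,

$$|E_tD|\le Cn^{-2}\tau^{-1}(1+|z|)e^{-|z|}+O(n^{-3}).\tag{A.8}$$

Integration against the bounded density of $v(\hat\theta)$ then gives (A.7).

Fix such a $t$, so that $v=c^{1/2}+o(1)$. Put $\xi=g_t-g_{t_0}$. By (A.5), (A.1) and (A.2),

$$\|\xi\|\le C\varepsilon\tau|z|,\qquad E_t\rho=O(n^{-1}),\qquad|\rho|\le\varepsilon(\varepsilon\tau)^{1/2}\log^4n\ \text{ typically}.\tag{A.9}$$

Also $|Z|\le\log n$ typically under $P_t$, by (A.1) and Hoeffding's inequality.

Choose $a=\pm1/\tau$ with $az\le0$, and let $\tilde P$ have density proportional to $e^{aZ_1}$ with respect to $P_t$. The observations stay independent, and the law of each changes by a factor $1+O(\varepsilon/\tau)$. The summands of $aZ_1$ are uniformly small, and its variance is bounded by (A.3). Hence $a(Z_1-E_tZ_1)$ has bounded exponential moments of each fixed order.

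It follows that $E_te^{a(Z_1-y)}\le Ce^{-|z|}$. It also follows that $d\tilde P/dP_t$ has bounded second moment, so typical events remain typical. Changing measure on $\{|Z|\le\log n\}$, we obtain

$$|E_tD|\le Ce^{-|z|}\big\{|\tilde ED|+\varepsilon\tau^{-1}(\log n)\tilde E|D|\big\}+O(n^{-3}).\tag{A.10}$$

*Step 5: estimates under $\tilde P$.* We first check the hypotheses of Lemma 5.2. As $X$ ranges over one of the two sides of $t$, the values of $G\{(\theta-X)/h\}$ cover $(0,\frac12)$ or $(\frac12,1)$. For the group on that side, (5.2) holds on this interval, and the variance is at least $\delta h$.

Since $|t-\theta|\ge\delta\varepsilon$, this suffices when $|t-\theta|\le2C_0h$. Otherwise, in that group $G\{(\theta-X)/h\}$ takes one of the values $0$ and $1$ with probability at least $\delta$, and the other with probability at least $\delta\varepsilon$. In both cases the variance is at least $\delta\tau^2$. These bounds survive the tilting.

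The characteristic functions of $T'$ and $T'-\rho/n$ under $\tilde P$ are thus $O(n^{-3})$ for $\tau^{-1}\log n\le|u|\le M$. For smaller $|u|$, take $S$ as in (5.3), formed under $\tilde P$. Then $\tilde E(T'-S)^2=O(n^{-2})$, and (5.4) gives

$$|\tilde Ee^{\zeta T'}|\le e^{-\delta u^2\tau^2}+C|u|/n.$$

Consequently $\int_0^M|\tilde Ee^{\zeta T'}|\,du\le C/\tau$. Esseen's concentration inequality [Petrov (1975), Chapter III, Lemma 3] bounds the probability of any interval of length $s\ge1/M$ by $Cs$ times this integral. Hence

$$\sup_{y'}\tilde P(|T'-y'|\le s)\le Cs/\tau\qquad(s\ge1/M).\tag{A.11}$$

By (A.9) and (A.11), the second term in braces in (A.10) is at most $Cn^{-2}\tau^{-1}(\varepsilon/\tau)^{1/2}\log^5n$, which is $o(n^{-2}\tau^{-1})$.

For the first term, note that $\tilde E\rho^2=O(n^{-1})$, so

$$\tilde Ee^{\zeta(T'-\rho/n)}-\tilde Ee^{\zeta T'}=-\zeta n^{-1}\tilde E(\rho e^{\zeta S})+O(u^2n^{-2}\varepsilon).$$

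By (A.9),

$$\tilde E\rho=E_t\rho+O(\varepsilon\tau^{-1}\|\xi\|)=O\{(1+|z|)/n\}.$$

The covariance of $\xi(X_i)$ and $e^{\zeta\varepsilon W(Y_i)}$ is $O(\varepsilon|u|\,\|\xi\|)=O(\tau|uz|/n)$. Write $\rho$ as its mean plus an average of centred terms, and in each term factor out the other observations using (5.4). For $|u|\le\tau^{-1}\log n$ this gives

$$|\tilde E(\rho e^{\zeta S})|\le Cn^{-1}(1+|z|)(1+\tau|u|)e^{-\delta u^2\tau^2}.$$

Finally, apply (5.1) under $\tilde P$, with $U=T'-\rho/n$ and with $\Psi$ the distribution function of $T'$. Bound its last term by (A.11). The result is

$$|\tilde ED|\le Cn^{-2}\{\tau^{-1}(1+|z|)+\varepsilon\tau^{-2}\log^2n\}\le Cn^{-2}\tau^{-1}(1+|z|).$$

Substitution in (A.10) proves (A.8), and hence (5.11). □
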